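# How Many Negative Curvature Computations Can Be Saved? A Tight Trade-off for Finding Local Minima

Claude

*Autonomous unpublished manuscript*

## Abstract

Yu, Zou and Gu (2017) find an $(\epsilon,\epsilon_H)$-approximate local minimum by alternating gradient descent with $O(\epsilon_H^{-3})$ negative curvature computations. We ask how many of these computations can be traded for additional gradient work. We count each one as a discontinuous decision, and allow any continuous operation on the objective between decisions. For deterministic algorithms in high dimension $d$ and at high accuracy, we determine the trade-off: saving a factor $h$ of the decisions costs $d^{\Theta(h)}$ work. In particular, polynomial work leaves $\Theta(\epsilon_H^{-3})$ decisions, with no logarithmic loss, and a method with continuous updates needs $d^{\Theta(\epsilon_H^{-3})}$ iterates. The proof applies the Borsuk–Ulam theorem to a family of objectives indexed by tensors. A second construction covers every dimension and every $\epsilon\lesssim\epsilon_H^2$, and shows that the optimal number of decisions is $\min\{d,\epsilon_H^{-3}\}$ up to one logarithmic factor.

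## 1 Introduction

We study the problem

$$\min_{x\in\mathbb R^d}f(x),\tag{1.1}$$

where $f$ has an $L$-Lipschitz gradient and a $\rho$-Lipschitz Hessian, and $f(0)-\inf f\le\Delta$. We call $x$ an $(\epsilon,\epsilon_H)$-point, or a *solution*, if

$$\|\nabla f(x)\|\le\epsilon\quad\text{and}\quad\lambda_{\min}(\nabla^2f(x))\ge-\epsilon_H.\tag{1.2}$$

The GOSE algorithm of Yu, Zou and Gu (2017) runs a gradient method until the gradient is small. It then computes one negative curvature direction, takes one step, and returns to the gradient method. The number $N_\epsilon$ of such interruptions is at most of order

$$N:=\rho^2\Delta/\epsilon_H^3.$$

Could a more elaborate gradient phase, with polynomially many more evaluations, make do with far fewer interruptions?

Counting oracle calls does not answer this question, because $d+1$ gradients already approximate the Hessian. However, gradient steps and negative curvature steps differ in a second way. A gradient step depends continuously on $f$. A negative curvature step must *choose* when to leave, along which direction, and with which sign. We show that these choices are a resource in their own right, and we determine their price.

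**Our Contributions**

- We give a look-ahead version of GOSE that makes $1+12N/h$ decisions, with $(dL\Delta/\epsilon^2)^{O(h)}$ evaluations per decision.
- We prove a matching lower bound when $d$ and $1/\epsilon$ are polynomially related and large compared with $N$. Hence the $O(N)$ count of GOSE is optimal up to a constant under any fixed polynomial budget. This is our main result.
- For all $d$ and all $\epsilon\le\epsilon_H^2/\rho$, we show that $\widetilde\Theta(\min\{d,N\})$ decisions are necessary and sufficient. This includes the standard choice $\epsilon_H=\sqrt{\rho\epsilon}$.

Section 2 discusses earlier work and Section 3 defines the model. Section 4 contains the algorithm, Sections 5 and 6 contain the lower bounds, and Section 7 concludes. Proofs are in the appendices.

**Notation:** $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_p$ is the Schatten norm, and $s_+=\max\{s,0\}$. The constants $c,C$ and those hidden in $O(\cdot)$ and $\lesssim$ are absolute unless stated otherwise. We fix a smooth nondecreasing function $\chi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$.

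## 2 Related Work

### 2.1 Oracle Lower Bounds

Building on Carmon et al. (2020), Arjevani et al. (2020) showed that zero-respecting second-order methods need $\Omega(N)$ oracle calls in total. Dragomir et al. (2026) give a proof that a deterministic method may need $\Omega(d)$ gradients and Hessian-vector products to leave one saddle. Adil et al. (2025) and Wu et al. (2026) study the trade-off between gradient and Hessian queries for first-order stationarity. These results concern the information an algorithm collects. Ours persist when it evaluates polynomially many full Hessians between decisions.

### 2.2 Continuous Methods

Du et al. (2017) showed that gradient descent can need exponential time to pass a sequence of saddles, even from a random start. Kontogiannis et al. (2026) rule out efficient continuous update rules for constrained second-order stationarity, unless PLS $\subseteq$ PPAD. Our bounds are unconditional, apply to all deterministic continuous methods, and quantify how much each discontinuous step helps.

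### 2.3 Topological Complexity

Smale (1987) introduced the count of branchings as a complexity measure, for polynomial root finding. Our model uses the adaptive continuous measurements of Krieg, Novak and Ullrich (2024), for which Ullrich (2026) proves a Borsuk–Ulam theorem. Lemma 5.1 below belongs to this line of ideas, and we do not claim its technique as new. Our contribution is the families of objectives to which it applies.

Table 1: Lower bounds related to escaping saddle points.

| Work | Algorithms | Bound |
|---|---|---|
| Du et al. (2017) | gradient descent | exponentially many iterations |
| Arjevani et al. (2020) | zero-respecting | $\Omega(N)$ oracle calls |
| Dragomir et al. (2026) | deterministic | $\Omega(d)$ oracle calls |
| Corollary 5.5 | deterministic, $D$ measurements per decision, high accuracy | $\Theta(N\log d/\log D)$ decisions |
| Theorem 6.2 | the same, any $d$ and any $\epsilon\le\epsilon_H^2/\rho$ | $\Omega(\min\{d,N\}/\log D)$ decisions |

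## 3 Preliminary Definitions

Let $\mathcal F$ be the class of functions in (1.1), with the topology of uniform convergence on $\mathbb R^d$. Since Hessians in $\mathcal F$ are uniformly Lipschitz, uniform convergence of functions implies that of their gradients and Hessians. Put

$$\theta=\frac{\epsilon_H^2}{\rho\epsilon},\qquad J=\Big\lfloor\frac{2L\Delta}{\epsilon^2}\Big\rfloor+1,\qquad D_0=4dJ(d+1)^2.$$

Throughout we assume $\theta\ge1$, $N\ge1$ and $L\ge N^{1/5}\epsilon_H$. GOSE also requires the first condition. For fixed $L,\rho,\Delta$, the other two hold once $\epsilon_H$ is small.

**Definition 3.1** (Decisions). A *$(q,D,K)$-algorithm* makes at most $q$ *decisions*. At each one, it selects a continuous map $\Phi:\mathcal F\to\mathbb R^D$ and observes $\Phi(f)$. At the end, it selects a continuous map $X:\mathcal F\to(\mathbb R^d)^K$. Every selection may be an arbitrary function of the earlier observations. The algorithm is *correct* if the list $X(f)$ contains a solution for every $f\in\mathcal F$. We write $q^*(D)$ for the least $q$ such that a correct $(q,D,1)$-algorithm exists.

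**Remark 3.2.** Consider GOSE with plain gradient descent as its gradient phase. Let $\Phi$ report the next $J$ iterates with their values, gradients and Hessians. Finding the first iterate with a small gradient, computing a negative curvature direction there by any deterministic rule, and choosing its sign together form one decision. Thus the number of decisions is $N_\epsilon$.

The same accounting applies to any continuous gradient phase, such as momentum or a continuously regularized Newton method. A phase that evaluates derivatives at $W$ points has $D\le W(d+1)^2$. The model also allows much more, for example observing $\inf f$. The case $q=0$ describes a method with continuous updates and $K$ iterates.

**Remark 3.3.** If the gradient phase itself branches, as the accelerated phase of GOSE does, those branches also count as decisions. The model is deterministic. Random perturbations are another way to break ties (Jin et al., 2017), and our lower bounds do not apply to them.

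## 4 Saving Negative Curvature Computations

### 4.1 Key Idea

A negative curvature direction cannot be chosen continuously, but $d$ continuous candidates always contain one. Let $P(H)$ be the positive part of the matrix $-H-\epsilon_HI/2$, and put

$$v_l(H)=\frac{P(H)e_l}{\max\{\|P(H)e_l\|,\ \epsilon_H/(2\sqrt d)\}},\qquad l=1,\dots,d.$$

We try every candidate, sign and stopping time through $h$ successive saddles, and choose only afterwards.

### 4.2 Algorithm

The *trajectory* of a point $x$ consists of $x^{(0)}=x$ and $x^{(i+1)}=x^{(i)}-\nabla f(x^{(i)})/L$, up to $x^{(J-1)}$. The *children* of $x$ are the $2dJ$ points $x^{(i)}\pm(\epsilon_H/\rho)\,v_l(\nabla^2f(x^{(i)}))$.

**Algorithm 1** Look-Ahead GOSE $(h)$

1. Set $x\leftarrow0$.
2. Build the tree of descendants of $x$ to depth $h$. Record its leaves and the trajectories of its internal nodes, with values, gradients and Hessians.
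3. If a recorded point satisfies (1.2), return it. Otherwise let $x$ be a leaf of least value and go to line 2.

### 4.3 Runtime Analysis

**Theorem 4.1.** Algorithm 1 returns a solution after at most $1+12N/h$ decisions, and records at most $2(2dJ)^h$ points per decision. Moreover, for every $D\ge D_0$,

$$q^*(D)\le\min\Big\{d,\ 1+\frac{24N\log D_0}{\log D}\Big\}.$$

**Remark 4.2.** The bound $q^*(D)\le d$ comes from a grid search and is efficient only for fixed $d$. For the first condition in (1.2) alone, the trajectory of $0$ is already a correct list, so a single decision suffices.

## 5 A Matching Lower Bound

### 5.1 Key Idea

We index objectives by unit vectors $T$ so that $T$ and $-T$ give the same objective, while every solution distinguishes $T$ from $-T$. The next lemma turns such a family into a lower bound.

**Lemma 5.1.** Let $T\mapsto f_T$ be a continuous map from the unit sphere $\mathbb S$ of $\mathbb R^M$ to $\mathcal F$, with $f_{-T}=f_T$. Let $\Lambda:\mathbb S\times\mathbb R^d\to\mathbb R^b$ be continuous, odd in $T$, and nonzero at $(T,x)$ whenever $x$ is a solution for $f_T$. Then every correct $(q,D,K)$-algorithm satisfies $bK(D+1)^q\ge M$.

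One decision is therefore worth a factor $D+1$, which is polynomial in $d$. To force $\Omega(N)$ decisions we need $M/b=d^{\Omega(N)}$, and a landscape with two exits per saddle is not enough.

We take $T$ to be a tensor of order $k\asymp N$ on $\mathbb R^m$, so that $M=m^k$. Every solution will contain $3k$ vectors on whose span $T$ does not vanish, so that $b=(3k)^k$.

### 5.2 Construction

Let $\iota>0$ be a small absolute constant, fixed in Appendix B.4. An *$(n,m,Q)$-chain*, where $Q\ge1$, consists of smooth maps $A_j(\xi_1,\dots,\xi_{j-1})$ for $j=1,\dots,n$, with $\xi_i\in\mathbb R^m$, such that:

- each $A_j$ is an $m\times m$ positive semidefinite matrix with $1-\iota\le\|A_j\|\le1$;
- its derivatives of order $r\le3$ along unit vectors have norm at most $Q^r$.

A sequence $(\xi_1,\dots,\xi_n)$ *follows* the chain if $\|\xi_j\|^2\le2$ and $\xi_j^\top A_j\xi_j\ge1/4$ for all $j$. Following a chain amounts to $n$ successive negative curvature computations, on the matrices $-A_j$.

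**Lemma 5.2.** Let $n=3k$ and $m\ge40k$. To each unit tensor $T\in(\mathbb R^m)^{\otimes k}$ one can assign an $(n,m,Q)$-chain with $Q=O(km\log m)$. The assignment is even in $T$ and continuous in the uniform norm. If $(\xi_j)$ follows the chain of $T$, then $\langle T,\xi_{j_1}\otimes\dots\otimes\xi_{j_k}\rangle\ne0$ for some $j_1,\dots,j_k$.

Any chain can be built into an objective at a constant cost in function value per link.

**Lemma 5.3.** There is an absolute constant $\eta\in(0,1)$ with the following property. To each $(n,m,Q)$-chain one can assign, continuously in the uniform norm, a function $\bar f(t,x,y)$ on $\mathbb R\times(\mathbb R^m)^n\times(\mathbb R^m)^n$ such that:

1. its gradient and Hessian are $O(1)$-Lipschitz, and $\bar f(0)-\inf\bar f=O(n)$;
2. with $R=n^2Q$, the sequence $(y_j/R)$ follows the chain at every $(\eta/R,\eta)$-point of $\bar f$.

### 5.3 Complexity Analysis

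**Theorem 5.4.** Suppose that $N\ge C$ and $\min\{d,\theta\}\ge N^5$. Then every correct $(q,D,K)$-algorithm satisfies

$$K(D+1)^q\ge\min\{d,\theta\}^{cN}.$$

**Corollary 5.5.** Fix $L,\rho,\Delta$ and $a\ge2$. Let $\epsilon_H$ be sufficiently small, $\epsilon\le\epsilon_H^{18}$ and $\epsilon^{-1}\le d\le\epsilon^{-a}$. Then for $D_0\le D\le d^N$,

$$q^*(D)=\Theta\Big(\frac{\rho^2\Delta}{\epsilon_H^3}\cdot\frac{\log d}{\log D}\Big).$$

The least $K$ for which a correct algorithm with $q=0$ exists is $d^{\Theta(N)}$. The constants depend only on $a$.

**Remark 5.6.** In this regime, a deterministic method that alternates continuous phases of polynomial size with negative curvature computations needs $\Omega(\rho^2\Delta/\epsilon_H^3)$ such computations on some objective. This holds even if each computation returns a full eigendecomposition.

## 6 A Lower Bound for Every Accuracy and Dimension

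### 6.1 Key Idea

Lemma 5.3 stores past choices in very wide coordinates. This makes gradients small, which is why Theorem 5.4 needs a large $\theta$. When $\theta$ is constant we use binary choices, and we widen each stored choice gradually. A choice made $s$ steps ago affects the value by $O(s)$ and is stored at scale about $s^{2/5}$. An exponent above $1/3$ keeps the Hessian Lipschitz, and an exponent below $1/2$ keeps the gradient large.

### 6.2 Complexity Analysis

**Lemma 6.1.** There is an absolute constant $\eta\in(0,1)$ with the following property. For every $n\ge1$ there is an even continuous family $\bar f_T(x,t)$ on $\mathbb R^n\times\mathbb R$, indexed by unit vectors $T=(T_w)_{w\in\{\pm1\}^n}$, such that:

1. the gradient is $O(n^{1/5})$-Lipschitz, the Hessian is $O(1)$-Lipschitz, and $\bar f_T(0)-\inf\bar f_T=O(n)$;
2. at every $(\eta,\eta)$-point, all $x_i$ are nonzero and $T_{\operatorname{sign}(x)}\ne0$.

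**Theorem 6.2.** Every correct $(q,D,K)$-algorithm satisfies $K(D+1)^q\ge2^{\min\{d-1,\lfloor cN\rfloor\}}$.

**Remark 6.3.** Together with Theorem 4.1, this gives $q^*(D)=\widetilde\Theta(\min\{d,N\})$ whenever $D\ge D_0$ is polynomial in $d$ and $J$. For $\epsilon_H=\sqrt{\rho\epsilon}$ and $d\ge N$, the count is $\widetilde\Theta(\sqrt\rho\,\Delta\,\epsilon^{-3/2})$.

## 7 Conclusions and Future Work

Negative curvature computations can be traded for continuous work, but the price is exponential in the saving. At high accuracy we determined the exponent up to a constant. At $\epsilon_H\asymp\sqrt{\rho\epsilon}$ a logarithmic gap remains in the number of decisions, and we do not know which of our two bounds is sharp there.

## A Proofs for Section 4

### A.1 Proof of Theorem 4.1

Let $f(x)\le f(0)$. Gradient descent does not increase $f$, and a step from a point with gradient norm above $\epsilon$ lowers $f$ by more than $\epsilon^2/(2L)$. Hence some trajectory point $x^{(i)}$ has gradient norm at most $\epsilon$.

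Suppose this point is not a solution, and let $H$ be its Hessian. Then $\|P(H)\|>\epsilon_H/2$, so some column of $P(H)$ has norm at least $\epsilon_H/(2\sqrt d)$. The corresponding $v_l$ is a unit vector with $v_l^\top Hv_l\le-\epsilon_H/2$. For one of the two signs, the child has value at most

$$f(x)-\frac{\epsilon_H^3}{4\rho^2}+\frac{\epsilon_H^3}{6\rho^2}=f(x)-\frac{\Delta}{12N}.$$

By induction on depth, a round that records no solution lowers $f$ by at least $h\Delta/(12N)$. So there are at most $1+12N/h$ rounds.

A round records at most $2(2dJ)^h$ points. The record is continuous in $f$ and consists of at most $D_0^h$ numbers. Taking $h=\lfloor\log D/\log D_0\rfloor$ gives the second bound on $q^*(D)$.

For the first bound, let $r=\epsilon/\epsilon_H$, so that $r\le\Delta/\epsilon$. A minimizer of $f(x)+\frac\epsilon2\sqrt{r^2+\|x\|^2}$ is an $(\epsilon/2,\epsilon_H/2)$-point of norm at most $3\Delta/\epsilon$. Every point within $\epsilon/(2L)$ of it is a solution. Thus a fixed net of at most $(1+6J)^d\le(D+1)^d$ points contains a solution.

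Split the candidates evenly into $D+1$ groups. For each of the first $D$ groups, observe the minimum over the group of $\max\{\|\nabla f\|-\epsilon,\,-\lambda_{\min}(\nabla^2f)-\epsilon_H\}$. This identifies a group containing a solution, and $d$ such decisions leave one point. ∎

## B Proofs for Section 5

### B.1 Proof of Lemma 5.1

We prove the following by induction on $q$. If an algorithm is correct on $f_T$ for all $T$ in a compact set $Z\subseteq\mathbb S$, then there is an odd continuous map $\psi:\mathbb S\to\mathbb R^{bK(D+1)^q}$ with no zero in $Z$. The lemma follows by taking $Z=\mathbb S$. Indeed, by the Borsuk–Ulam theorem, every odd continuous map from $\mathbb S$ to $\mathbb R^{M-1}$ has a zero.

For $q=0$, take $\psi(T)=(\Lambda(T,X_i(f_T)))_{i\le K}$.

For $q\ge1$, let $\phi(T)=\Phi(f_T)$ be the first observation. It is even and continuous. For $y\in\phi(Z)$, the algorithm that remains after observing $y$ is correct on $Z\cap\phi^{-1}(y)$. Let $\psi^y$ be the map given by induction. The set

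$$B_y=\mathbb R^D\setminus\phi(\{T\in Z:\psi^y(T)=0\})$$

is open and contains $y$.

Triangulate $\mathbb R^D$ so finely that every open vertex star meeting $\phi(Z)$ lies in some $B_y$. For each of these finitely many vertices $v$, fix such a point $y(v)$. After a barycentric subdivision, we may assume that the vertices have $D+1$ colors, with distinct colors in each simplex. Let $\lambda_v$ be the piecewise linear hat function of $v$, and define

$$\psi(T)=\Big(\sum_{v\text{ of color }i}\lambda_v(\phi(T))\,\psi^{y(v)}(T)\Big)_{i=0}^D.$$

This map is odd and continuous. For $T\in Z$, some vertex $v$ has $\lambda_v(\phi(T))>0$, and it is the only such vertex of its color. Since $\phi(T)\in B_{y(v)}$, we have $\psi^{y(v)}(T)\ne0$. Hence $\psi(T)\ne0$. ∎

### B.2 Proof of Lemma 5.2

For $\Sigma\succeq0$, let $u(\Sigma)=\langle T,\Sigma^{\otimes k}T\rangle$. Its gradient is the symmetric matrix $M(\Sigma)$ with

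$$v^\top M(\Sigma)v=\sum_{l=1}^k\big\langle T,(\Sigma^{\otimes(l-1)}\otimes vv^\top\otimes\Sigma^{\otimes(k-l)})\,T\big\rangle\ge0.\tag{B.1}$$

If $\Sigma\succ0$, then $M(\Sigma)\ne0$, because $\operatorname{tr}(M(\Sigma)\Sigma)=ku(\Sigma)>0$. Put $s^2=1/(12m^2)$, $p=\lceil\iota^{-1}\log m\rceil$ and $\hat\xi=\xi/\sqrt{1+\|\xi\|^2}$. Define

$$\Sigma_j=s^2I+\sum_{i\le j}\hat\xi_i\hat\xi_i^\top,\qquad A_j=\frac{M(\Sigma_{j-1})}{\|M(\Sigma_{j-1})\|_p}.$$

Then $1\ge\|A_j\|\ge m^{-1/p}\ge1-\iota$. The assignment is even in $T$. It is continuous in the uniform norm because $\Sigma_j$ ranges over a compact set of positive definite matrices.

*Derivatives.* Differentiate $r\le3$ times along a unit vector. Write $\Sigma=s^2I+\Xi\Xi^\top$, where $\Xi$ has columns $\hat\xi_i$. We have $\|\Sigma^{-1/2}\Xi\|\le1$, $\|\Sigma^{-1/2}\|\le1/s$ and $\|\Xi^{(r)}\|=O(1)$ for $r\ge1$. Therefore $\pm\Sigma^{(r)}\preceq Cs^{-r}\Sigma$.

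The product rule in (B.1) now gives $\pm M^{(r)}\preceq C(k/s)^rM$. Thus $M^{(r)}=M^{1/2}VM^{1/2}$ with $\|V\|\lesssim(k/s)^r$, and Hölder's inequality gives $\|M^{(r)}\|_p\lesssim(k/s)^r\|M\|_p$. By the product rule and Hölder's inequality again,

$$|(\operatorname{tr}M^p)^{(r)}|\lesssim(pk/s)^r\operatorname{tr}M^p.$$

Hence $\|A_j^{(r)}\|\lesssim(pk/s)^r$, and we may take $Q=O(km\log m)$.

*Nonvanishing.* Suppose that $(\xi_j)$ follows the chain, but all the inner products in the statement vanish. For each $j$, the polynomial

$$\tau\mapsto u\Big(\tau I+\sum_{i\le j}\hat\xi_i\hat\xi_i^\top\Big)$$

has nonnegative coefficients and no constant term. It is therefore at most $\tau$ times its derivative. At $\tau=s^2$, this says $u(\Sigma_j)\le s^2\operatorname{tr}M(\Sigma_j)$.

Every term in the expansion of $(\Sigma_{j-1}+\hat\xi_j\hat\xi_j^\top)^{\otimes k}$ is positive semidefinite, and $\hat\xi_j^\top A_j\hat\xi_j\ge1/12$. Consequently

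$$u(\Sigma_j)\ge\hat\xi_j^\top M(\Sigma_{j-1})\hat\xi_j\ge\frac{\operatorname{tr}M(\Sigma_{j-1})}{12m}\ge m\,u(\Sigma_{j-1}).$$

On the other hand, $u(\Sigma_0)=s^{2k}$ and $u(\Sigma_n)\le(s^2+n)^k$. So $m^{3k}\le(1+36km^2)^k$, which contradicts $m\ge40k$. ∎

### B.3 An Interpolation Lemma

Both constructions use a scalar variable $t$ that moves between integer positions. Fix $\delta\in(0,1/4]$ and a smooth even probability density $\varphi$ supported in $[-\delta,\delta]$. Let $\beta$ be the convolution of $\varphi$ with $(1-|t|)_+$. Let $\Gamma$ be the convolution of $\varphi$ with $\{t\}(1-\{t\})/16$, where $\{t\}$ is the fractional part. Note that $\sum_{i\in\mathbb Z}\beta(t-i)=1$.

**Lemma B.1.** Let $\phi(t)=\sum_{i\in\mathbb Z}\beta(t-i)F_i+\Gamma(t)$ for real numbers $F_i$. If $|\phi'(t)|\le1/10$ and $\phi''(t)\ge-1/10$, then some integer $i$ satisfies

$$|t-i|\le\delta,\qquad F_i-F_{i-1}\le\tfrac14,\qquad F_{i+1}-F_i\ge-\tfrac14.\tag{B.2}$$

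*Proof.* Let $i$ be an integer nearest to $t$. Put $D_-=F_i-F_{i-1}$, $D_+=F_{i+1}-F_i$, $W=D_+-D_-+1/8$ and $\lambda=\int_{-\infty}^{t-i}\varphi\in[0,1]$. Then

$$\phi'(t)=D_-+\lambda W-\tfrac18\big(\tfrac12+t-i\big),\qquad\phi''(t)=\varphi(t-i)W-\tfrac18.$$

The second identity forces $|t-i|\le\delta$ and $W>0$. The first then gives $D_-\le\frac1{10}+\frac3{32}$ and $D_+\ge D_-+\lambda W-\frac18\ge-\frac1{10}-\frac3{32}$. ∎

### B.4 Proof of Lemma 5.3

The vector $x_j$ will find a direction for $A_j$, and the vector $\xi_j=y_j/R$ will store it. An incorrect stored vector makes $t$ move back to the stage where it can be repaired. Encoding a computation in a descent landscape is familiar from reductions between local search problems (Johnson et al., 1988).

*One link.* Write $z_j=(x_j,\xi_j)$, and define

$$G_j(v)=\tfrac14\big(\|v\|^4-2v^\top A_jv+1\big)\ge\tfrac14(\|v\|^2-1)^2,\qquad P_j=G_j(x_j)+\|\xi_j-x_j\|^4.$$

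We use three facts.

- **(a)** If $G_j(\xi_j)<1/8$, then $\|\xi_j\|^2\le2$ and $\xi_j^\top A_j\xi_j\ge1/4$.
- **(b)** There is an absolute $e_0\in(0,1/32]$ such that $P_j\le e_0$ implies $G_j(\xi_j)\le1/16$. Indeed, $x_j$ and $\xi_j$ are then within $e_0^{1/4}$ of each other and lie in the ball of radius $3$, where $G_j$ is $30$-Lipschitz.
- **(c)** If $\|z_j\|\ge5$, then $\langle z_j,\nabla_{z_j}P_j\rangle\ge\|z_j\|^4/18-\|z_j\|^2\ge\|z_j\|$.

Let $P_0\ge1$ be an absolute constant that exceeds $P_j$ whenever $\|z_j\|\le6$. Let $E_j$ be the composition of $P_j$ with a fixed smooth nondecreasing function that is the identity on $[0,P_0]$ and equals $\bar E:=P_0+1$ on $[P_0+2,\infty)$. Set

$$a=\bar E+1,\qquad S=1+\frac{a+1}{e_0},\qquad b=S\bar E+1,\qquad\iota=\min\Big\{\frac1{100},\frac1{2S}\Big\},\qquad\eta=\iota^3.$$

The constants $a,S,b$ do not depend on $\iota$.

*The objective.* Let $c_j=\chi(16G_j(\xi_j)-1)$. For integers $i\le2n+1$, put

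$$p_i=\prod_{1\le j\le n,\ 2j<i}\big[1-\chi\big(2nc_j-(i-2j-1)\big)\big],$$

and put $p_i=0$ for $i>2n+1$. Define $h_i$ by $h_0=0$ and $h_i-h_{i-1}=b-(a+b)p_i$. For $1\le j\le n$, let

$$F_{2j-1}=h_{2j-1}+E_j,\qquad F_{2j}=h_{2j}+SE_j.$$

For all other $i$, let $F_i=h_i$. With $\delta=1/4$ and $\Psi(s)=\int_0^s\chi(\tau-5)\,d\tau$, define

$$\bar f=\sum_i\beta(t-i)F_i+\Gamma(t)+\sum_{j=1}^n\Psi(\|z_j\|).$$

*Part 1.* We have $\bar f(0)=O(1)$ and $\bar f\ge-a(2n+1)$.

The function $E_j$ is constant when $z_j$ lies outside a ball of absolute radius, and the same holds for $c_j$ and $\xi_j$. This gives continuity with respect to the chain. It also shows that a derivative of $E_j$ or $c_j$ of order at most three, with $r$ of the differentiations in $\xi$, is $O(Q^r)$.

For each $j$, the argument $2nc_j-(i-2j-1)$ lies in $(0,1)$ for at most one $i$. If $n_i$ factors of $p_i$ have their argument in $(0,1)$, then $\sum_in_i\le n$. For $1\le r\le3$, the $r$-th derivatives of every $h_i$ are therefore $O(\sum_i(n_i\,nQ)^r)=O(R^r)$.

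Derivatives in $t$ involve only the increments $F_i-F_{i-1}$, which are $O(1)$. The last sum in $\bar f$ is separable, so its second and third derivatives are $O(1)$. Substituting $\xi=y/R$ makes all second and third derivatives of $\bar f$ bounded by an absolute constant.

*Part 2.* At an $(\eta/R,\eta)$-point, the gradient in $(t,x,\xi)$ has norm at most $\eta$, and the Hessian block in $(t,x)$ is at least $-\eta I$. Lemma B.1 gives an integer $i$ satisfying (B.2).

If $p_i=0$, then $F_i-F_{i-1}\ge b-S\bar E=1$. Hence $p_i>0$ and $i\le2n+1$.

Suppose that $i\le2n$. Every factor of $p_i$ has argument below $1$. The corresponding factor of $p_{i+1}$ thus has negative argument and equals $1$. In each of three cases we show that $F_{i+1}-F_i\le-1$, contradicting (B.2).

*Case $i\le0$.* Here $p_{i+1}=1$, so $F_{i+1}-F_i\le-a+\bar E=-1$.

*Case $i=2j$.* We have $1/4\ge F_i-F_{i-1}\ge-a+(S-1)E_j$, so $E_j<e_0$. By (b), $c_j=0$, and the one new factor of $p_{i+1}$ also equals $1$. Again $F_{i+1}-F_i\le-a+\bar E=-1$.

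*Case $i=2j-1$.* There is no new factor, so $p_{i+1}=1$. The terms $F_{i-1},F_i,F_{i+1}$ depend on $z_j$ only through $E_j$. As a function of $z_j$, therefore,

$$\bar f=wE_j+\Psi(\|z_j\|)+\text{const},\qquad w\ge\beta(t-i)\ge\tfrac12.$$

By (c), the radial derivative is at least $1/2$ when $\|z_j\|\ge5$. So $\|z_j\|<5$, and in this region $\bar f=wP_j+\text{const}$. It follows that $\|\nabla_{z_j}P_j\|\le2\eta$ and $\nabla^2_{x_j}P_j\succeq-2\eta I$. Since $\|\nabla_{\xi_j}P_j\|=4\|\xi_j-x_j\|^3$, we get $\|\xi_j-x_j\|\le\iota$, and then

$$\|\nabla G_j(x_j)\|\le4\iota^3,\qquad\nabla^2G_j(x_j)\succeq-14\iota^2I.$$

Let $(\lambda,v)$ be a top eigenpair of $A_j$, with $\|v\|=1$. Then

$$\langle v,\nabla G_j(x_j)\rangle=(\|x_j\|^2-\lambda)\langle v,x_j\rangle,\qquad v^\top\nabla^2G_j(x_j)v=\|x_j\|^2-\lambda+2\langle v,x_j\rangle^2.$$

If $\|x_j\|^2\le\lambda-\iota$, the first identity gives $|\langle v,x_j\rangle|\le4\iota^2$. The second expression is then at most $-\iota+32\iota^4<-14\iota^2$, which is impossible. Thus $\|x_j\|^2\ge1-2\iota$, and

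$$4G_j(x_j)=1-\|x_j\|^4+2\langle x_j,\nabla G_j(x_j)\rangle\le4\iota+40\iota^3.$$

So $E_j\le2\iota$ and $F_{i+1}-F_i=-a+(S-1)E_j\le-1$.

We conclude that $i=2n+1$. Since $p_{2n+1}>0$, we have $2nc_j<2n-2j+1$, and hence $c_j<1$, for every $j$. Therefore $G_j(\xi_j)<1/8$, and (a) completes the proof. ∎

### B.5 Proofs of Theorem 5.4 and Corollary 5.5

*Rescaling.* Suppose $\bar f$ has smoothness constants $L_0$ and $\rho_0\ge1$, and gap $\Delta_0$. Let $r=\rho_0\epsilon_H/(\eta\rho)$ and $f(x)=(r^2\epsilon_H/\eta)\bar f(x/r)$, adding unused coordinates if necessary. The corresponding constants of $f$ are

$$\frac{L_0\epsilon_H}{\eta},\qquad\rho,\qquad\frac{\rho_0^2\Delta_0}{\eta^3}\cdot\frac\Delta N.\tag{B.3}$$

If $x$ is a solution for $f$, then $x/r$ gives an $(\eta/\theta,\eta)$-point of $\bar f$.

*Theorem 5.4.* Let $\nu=\min\{d,\theta\}$, $k=\lfloor c_0N\rfloor$, $n=3k$ and $m=\lceil k\nu^{1/6}\rceil$. Apply Lemmas 5.2 and 5.3, and rescale. By (B.3), the resulting functions $f_T$ lie in $\mathcal F$ if $c_0\le1$ is small and $N$ is large.

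Since $k\le\nu^{1/5}$, for large $N$ we have

$$m\ge40k,\qquad2nm+1\le d,\qquad R=O(\nu^{29/30}\log\nu)\le\theta.$$

Let $\Lambda$ list the $n^k$ inner products in Lemma 5.2. It is continuous, odd in $T$, and nonzero at every solution. Lemma 5.1 gives

$$K(D+1)^q\ge(m/n)^k\ge(\nu^{1/6}/3)^k\ge\nu^{k/9}.$$

*Corollary 5.5.* The hypotheses give $\nu\ge N^5$ and $\theta\ge\epsilon^{-8/9}/\rho$. Hence $\log\nu$, $\log d$ and $\log D_0$ have the same order. The bounds on $q^*(D)$ follow from Theorems 4.1 and 5.4.

For $q=0$, Theorem 5.4 gives $K\ge d^{\Omega(N)}$. Conversely, the points recorded in the first round of Algorithm 1 with $h=\lfloor12N\rfloor+1$ form a correct continuous list of size $d^{O(N)}$. ∎

## C Proofs for Section 6

### C.1 The Family in Lemma 6.1

*A discrete landscape.* For $b,w\in\{\pm1\}^n$ and $j\in\mathbb Z$, let $k$ be the first index with $b_k\ne w_k$, or $k=\infty$ if $b=w$. Put

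$$H_j^w(b)=\begin{cases}2(n-j)_++(j-n)_+,&j<k,\\2(n-k)+1+(j-k),&j\ge k.\end{cases}$$

Define $c_w=3n(1-|T_w|/\max_v|T_v|)$ and $H_j=\min_w(c_w+H_j^w)$.

The function $H_j$ depends only on the first $j$ bits. The increments $G_j=H_j-H_{j-1}$ are bounded by $2$ in absolute value. They equal $-2$ for $j\le0$ and $1$ for $j>n$.

**Lemma C.1.** Unless $j=n$ and $T_b\ne0$, at least one of the following holds:

1. $G_j(b)\ge1$;
2. $1\le j\le n$, and flipping $b_j$ lowers $H_j(b)$ by at least $1$;
3. $G_{j+1}(b')\le-1$ for every $b'$ that agrees with $b$ on the first $j$ bits.

*Proof.* Let $w$ attain the minimum in $H_j(b)$. A move that lowers $H^w$ by at least $1$ also lowers $H$ by at least $1$. This gives statement 1 if $j>k$ or $j>n$, statement 2 if $j=k$, and statement 3 if $j<\min\{k,n\}$.

In the remaining case, $b=w$ and $j=n$. Comparing with some $w^*$ that has $c_{w^*}=0$ gives $c_b\le H_n^{w^*}(b)\le3n-2$. Hence $T_b\ne0$. ∎

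*The smooth function.* Fix two smooth odd functions $\mu$ and $\ell$ with the following properties.

- $\mu$ is concave on $[0,\infty)$, equals $2z$ on $[0,1/4]$, is below $1$ on $[0,1)$, and equals $1$ on $[1,\infty)$.
- $\ell$ is the identity on $[-2,2]$ and is constant on $[4,\infty)$, with $0\le\ell'\le1$ and $|\ell|\le3$.

Let $\sigma(s)=1$ for $s\le2$, and $\sigma(s)=1+\chi(s-2)(s^{2/5}+n^{-1/10}s^{1/2})$ for $s>2$. Write

$$\sigma_i=\sigma(t-i),\qquad a_i=1+(t-i)_+,\qquad z_i=x_i/\sigma_i,\qquad\mu_i=\mu(z_i).$$

Directly from the definition, for $l\le3$,

$$a_i^{2/5}\lesssim\sigma_i\lesssim a_i^{1/2},\quad a_i\lesssim n^{1/5}\sigma_i^2,\quad|\sigma_i^{(l)}|\lesssim\frac{\sigma_i}{a_i^l},\quad\sum_{1\le i\le\min\{n,t+2\}}\frac{\sigma_i^2}{a_i^2}\lesssim1.\tag{C.1}$$

For a function $g$ on $\{\pm1\}^n$, let $\tilde g$ be its multilinear extension, evaluated at $(\mu_1,\dots,\mu_n)$. For $1\le j\le n$, put

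$$Y_j=\partial_j\tilde H_j\cdot(\ell(z_j)-\mu_j)-\ell(z_j)^2/8,$$

and put $Y_j=0$ for other $j$. With $\Psi(s)=4\int_{-\infty}^s\chi(\tau/\delta)\,d\tau$, define

$$F_j=\tilde H_j+48\sum_{i=1}^n(j-i)_+(1-\mu_i^2)+Y_j,$$

$$\bar f_T=\sum_j\beta(t-j)F_j+\Gamma(t)+\sum_{i=1}^n\Psi(|x_i|-\sigma_i).$$

This family is even in $T$ and continuous in the uniform norm. Since $H_{i-1}$ does not depend on $b_i$,

$$|\partial_i\tilde H_j|\le2(j-i+1)_+.\tag{C.2}$$

In particular $|Y_j|=O(1)$. Hence $\bar f_T\ge-O(1)$ and $\bar f_T(0)\le2n+O(1)$.

### C.2 Proof of Lemma 6.1, Part 2

Fix an $(\eta,\eta)$-point $(x,t)$. In this subsection, constants do not depend on $\delta$, $\eta$ or $n$. The term $o(1)$ tends to zero with $\delta+\eta$, uniformly in $n$ and $T$. We take $\delta$ and $\eta$ to be sufficiently small absolute constants.

*Step 1: $|x_i|<\sigma_i+\delta$ for all $i$.* Otherwise $\mu_i$ is locally constant, and only $\Psi(|x_i|-\sigma_i)$ and $\beta(t-i)Y_i$ vary with $x_i$. The outward derivative is then at least $4-2-3/4>\eta$.

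*Step 2: the position of $t$.* Vary $t$ along the following curve. If $|z_i|\le1$, keep $z_i$ fixed. Otherwise keep $|x_i|-\sigma_i$ fixed. By (C.1), the curve has velocity and acceleration of norm $O(1)$.

All $\mu_i$ and all $\Psi$ terms are constant along the curve. So is each $Y_j$ that has nonzero weight near $t$, because $\sigma_j=1$ there. Lemma B.1 therefore gives an integer $j$ with

$$|t-j|\le\delta,\qquad F_j-F_{j-1}\le\tfrac14,\qquad F_{j+1}-F_j\ge-\tfrac14.\tag{C.3}$$

The weights of $F_{j-1}$ and $F_{j+1}$ in $\bar f_T$ are $O(\delta)$.

*Step 3: the coordinates $i<j$.* On $|z_i|\le1$, the dependence of $\bar f_T$ on $x_i$ has the form

$$B\mu(z_i)+A(1-\mu(z_i)^2).$$

When $i=j-1$ there is also the term $\beta(t-j+1)Y_{j-1}$, whose first two derivatives are $O(\delta)$. Here $A=48(t-i)$, and (C.2) gives $|B|\le2(j-i+2)+6\le A/2$.

If $|z_i|\le1/4$, the second derivative in $x_i$ is $-8A/\sigma_i^2+O(\delta)$. This is below $-\eta$ by (C.1), so $|z_i|>1/4$.

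If $1/4<|z_i|<1$, then $|B-2A\mu_i|\ge A/2$, and concavity gives $1-|\mu_i|\le\mu'(z_i)$. Hence

$$1-|\mu_i|\lesssim\frac{\sigma_i}{a_i}\big(|\partial_{x_i}\bar f_T|+\delta\,\mathbf 1_{i=j-1}\big).$$

This also holds trivially for $|z_i|\ge1$. By Cauchy–Schwarz and (C.1),

$$\sum_{i<j}(1-|\mu_i|)=O(\eta+\delta).\tag{C.4}$$

Let $b_i=\operatorname{sign}(x_i)$, chosen arbitrarily if $x_i=0$. By (C.4), replacing $\mu_i$ by $b_i$ for all $i<j$ changes any bounded multilinear function by $o(1)$.

*Step 4: the coordinate $j$, if $1\le j\le n$.* Here $z_j=x_j$. Let $B=\partial_j\tilde H_j$. Up to a term whose first two derivatives are $O(\delta)$, the dependence of $\bar f_T$ on $x_j$ is

$$Bx_j-x_j^2/8+\Psi(|x_j|-1).$$

The curvature condition excludes $|x_j|\le1$. Since $\Psi'\ge0$, the gradient condition then gives $b_jB\le1/4+o(1)$. Flipping $b_j$ lowers $H_j(b)$ by $2b_jB+o(1)<1$. So statement 2 of Lemma C.1 fails.

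*Step 5: conclusion.* By Steps 1, 3 and 4, $|z_i|=1+o(1)$ for $i\in\{j-1,j\}\cap\{1,\dots,n\}$. Thus each of $Y_{j-1}$ and $Y_j$ is either $0$ or $-1/8+o(1)$. With (C.3) and (C.4), this gives $G_j(b)\le3/8+o(1)$, so statement 1 fails.

If $1\le j+1\le n$, then $\tilde G_{j+1}+Y_{j+1}$ is at most the multilinear extension of $G_{j+1}$ at $(\mu_1,\dots,\mu_j,z_{j+1})$, and $|z_{j+1}|<1+\delta$. For other $j$, $G_{j+1}$ is constant and $Y_{j+1}=0$. In both cases,

$$-\tfrac14\le F_{j+1}-F_j\le\max_{b'}G_{j+1}(b')+\tfrac18+o(1),$$

where $b'$ agrees with $b$ on the first $j$ bits. So statement 3 fails as well.

By Lemma C.1, $j=n$ and $T_b\ne0$. Steps 3 and 4 show that every $x_i$ is nonzero. ∎

### C.3 Proof of Lemma 6.1, Part 1

The gap was bounded in Appendix C.1. Now $\delta$ is fixed. We need a consequence of the biased Fourier expansion on the cube (O'Donnell, 2014, Chapter 8).

**Lemma C.2.** Let $|g|\le1$ on $\{\pm1\}^n$. Suppose a curve in $[-1,1]^n$ satisfies $|\mu_i'|\le\omega_i\sqrt{1-\mu_i^2}$, $|\mu_i''|\le\omega_i^2$ and $|\mu_i'''|\le\omega_i^3$ at some point. Then $|\tilde g^{(r)}|\le7\|\omega\|^r$ at that point, for $r=1,2,3$.

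*Proof.* Let $b$ have independent coordinates with means $\mu_i$. The terms of $g(b)=\sum_S\partial_S\tilde g\prod_{i\in S}(b_i-\mu_i)$ are orthogonal, so

$$\sum_S(\partial_S\tilde g)^2\prod_{i\in S}(1-\mu_i^2)\le1.$$

Cauchy–Schwarz gives $|D^r\tilde g[\mu',\dots,\mu']|\le\sqrt{r!}\,\|\omega\|^r$. The same bound applies to $\partial_i\tilde g$, which is also bounded by $1$. The chain rule now bounds the three derivatives by $\|\omega\|$, $(\sqrt2+1)\|\omega\|^2$ and $(\sqrt6+4)\|\omega\|^3$. ∎

Differentiate $\bar f_T$ along a unit vector whose $x$-part is $u$. Put $\omega_i=C(|u_i|/\sigma_i+1/a_i)$. The derivatives of $\mu$ vanish outside $[-1,1]$. Also $\mu'^2\lesssim1-\mu^2$, because $1\pm\mu\ge0$ and $\mu''$ is bounded. By (C.1), the hypotheses of Lemma C.2 hold. For $j\le t+2$,

$$\sum_{i\le j}\omega_i^2\lesssim\sigma_j^{-2}+a_j^{-1}\lesssim\sigma_j^{-2}.\tag{C.5}$$

Let $\gamma$ be the convolution of $\varphi$ with $t_+$. The term $\Gamma$ has bounded derivatives, and we bound the derivatives of order $r\in\{2,3\}$ of the other terms in turn.

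*The heights.* Telescoping gives

$$\sum_j\beta(t-j)\tilde H_j=2n+2\gamma(-t)+\gamma(t-n)+\sum_{j=1}^n\big[\gamma(t-j+1)-\gamma(t-j)\big]\tilde G_j.$$

The bracket vanishes for $j>t+2$, and it is locally constant for all but $O(1)$ indices $j$. By Lemma C.2 and (C.5), the $r$-th derivative is $O(1+\sum_{j\le\min\{n,t+2\}}\sigma_j^{-r})$. This is $O(n^{1/5})$ for $r=2$ and $O(1)$ for $r=3$.

*The penalties.* These add up to $48\sum_i\gamma(t-i)(1-\mu_i^2)$, and only indices $i\le t+2$ contribute. The $r$-th derivative of the $i$-th term is

$$O(a_i\omega_i^r)=O\big(|u_i|^ra_i\sigma_i^{-r}+a_i^{1-r}\big).$$

By (C.1), the sum is again $O(n^{1/5})$ for $r=2$ and $O(1)$ for $r=3$.

*The terms $Y_j$.* Only $O(1)$ of them have nonzero weight. For these $\sigma_j=1$, and their derivatives are bounded by (C.2), (C.5) and Lemma C.2.

*The terms $\Psi$.* The derivatives $\Psi',\Psi'',\Psi'''$ are bounded. By (C.1), the $i$-th term contributes $O(u_i^2+\mathbf 1_{i\le t}\,\sigma_i^2/a_i^2)$, and these contributions sum to $O(1)$. ∎

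### C.4 Proof of Theorem 6.2

Let $n=\min\{d-1,\lfloor cN\rfloor\}$. We may assume $n\ge1$. Rescale the family of Lemma 6.1 as in Appendix B.5. By (B.3) and $L\ge N^{1/5}\epsilon_H$, the rescaled family lies in $\mathcal F$ when $c$ is small. Since $\theta\ge1$, every solution gives an $(\eta,\eta)$-point of $\bar f_T$.

The scalar function $\Lambda(T,x)=\sum_wT_w\prod_{i=1}^n(w_ix_i)_+$ is continuous, odd in $T$, and nonzero at every solution. Apply Lemma 5.1 with $M=2^n$ and $b=1$. ∎

## References

- Adil, D., Bullins, B., Sidford, A. and Zhang, C. (2025). Balancing gradient and Hessian queries in non-convex optimization. arXiv:2510.20786.
- Arjevani, Y., Carmon, Y., Duchi, J. C., Foster, D. J., Sekhari, A. and Sridharan, K. (2020). Second-order information in non-convex stochastic optimization: Power and limitations. arXiv:2006.13476.
- Carmon, Y., Duchi, J. C., Hinder, O. and Sidford, A. (2020). Lower bounds for finding stationary points I. *Mathematical Programming*.
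- Dragomir, R.-A., Jiang, X., Sun, B. and Boumal, N. (2026). A practical randomized trust-region method to escape saddle points in high dimension. arXiv:2603.15494.
- Du, S. S., Jin, C., Lee, J. D., Jordan, M. I., Póczos, B. and Singh, A. (2017). Gradient descent can take exponential time to escape saddle points. arXiv:1705.10412.
- Jin, C., Ge, R., Netrapalli, P., Kakade, S. M. and Jordan, M. I. (2017). How to escape saddle points efficiently. *ICML*.
- Johnson, D. S., Papadimitriou, C. H. and Yannakakis, M. (1988). How easy is local search? *Journal of Computer and System Sciences*.
- Kontogiannis, A., Panageas, I. and Pollatos, V. (2026). The computational complexity of avoiding strict saddle points in constrained optimization. arXiv:2604.02285.
- Krieg, D., Novak, E. and Ullrich, M. (2024). How many continuous measurements are needed to learn a vector? arXiv:2412.06468.
- O'Donnell, R. (2014). *Analysis of Boolean Functions*. Cambridge University Press.
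- Smale, S. (1987). On the topology of algorithms, I. *Journal of Complexity*.
- Ullrich, M. (2026). A Borsuk–Ulam theorem for adaptive continuous measurements. arXiv:2610.33781.
- Wu, W., Zhang, H., Zhang, C., Li, Y., Zheng, C., Fang, C., Li, H. and Lin, Z. (2026). Gradient-Hessian query tradeoffs: Matching lower bounds in logarithmic dimension. arXiv:2610.22208.
- Yu, Y., Zou, D. and Gu, Q. (2017). Saving gradient and negative curvature computations: Finding local minima more efficiently. arXiv:1712.03950.
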